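# A Logarithmic Threshold for Clearing All-or-Nothing Contracts in Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system operator must accept or deny each of a set of power contracts, and opposing flows cancel. Suppose that an $n$-node network can carry $B$ times the largest contract between any two nodes. We show that under Kirchhoff's laws (the linear, lossless DC model), the approximability of the most valuable feasible set has a threshold at $B=\Theta(\log n)$. Above the threshold, a deterministic polynomial-time algorithm obtains a $1-O((\log n)/B)$ fraction of the optimum, with no line overloaded and no contract partly served. This loss is optimal up to a constant factor for $B\le n^{1-\epsilon}$, unless $P=NP$. For $2\le B\le c_\epsilon\log n$, approximation within a factor $n^{1-\epsilon}$ is *NP*-hard, even for unit bilateral contracts.

The algorithm extends to networks in which flow can be routed freely. There we prove matching hardness for multilateral contracts only. Under Kirchhoff's laws and above the threshold, we also obtain prices at which every contract is accepted or denied as its parties wish. These prices need a logarithmic capacity margin, which is optimal in the worst case.

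**Key words and phrases:** Market clearing, bilateral contracts, counterflow, electrical flows, discrepancy, approximation algorithms.

## 1 Introduction

In a deregulated power market, producers and consumers sign contracts among themselves, and an independent system operator decides which contracts the network will carry. Cook, Faber, Marathe, Srinivasan and Sussmann [6] studied the complexity of several policies for this decision. Three of their objectives are to maximize the accepted power, the number of accepted contracts, and the total price of those contracts. They identified the approximability of the multi-source all-or-nothing problem as their main open question.

The obstacle is that power from different sources is indistinguishable. A contract can relieve a line by opposing the flow of other contracts, so denying it can make a feasible schedule infeasible. The usual methods for packing problems therefore break down. Scaling a fractional solution down creates spare capacity, but the error of randomized rounding depends on the *gross* flow through a line, which may far exceed its capacity.

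A second difficulty is that the operator does not choose routes. In the model of [6], any flow within the capacities is allowed. In a physical grid, each transfer spreads over all available paths according to Kirchhoff's laws.

This paper treats both models. Its central result is that any fractional schedule can be made all-or-nothing, with no loss of value, while changing the electrical flow on every line by at most $O(\log n)$ times the largest contract. This holds for every topology and every choice of conductances. Under Kirchhoff's laws, we show that the same logarithm determines the approximability of the problem.

**Organization.** Section 2 defines the problems, states the results and discusses related work. Section 3 gives examples, and Section 4 proves the lower bounds. Section 5 develops two determinant estimates. Section 6 presents the clearing mechanism, and Section 7 gives the rounding and approximation algorithms. Section 8 treats free routing and line outages. Section 9 concludes.

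## 2 Problem Definitions and Results

A *network* is a connected simple graph $G=(V,E)$ with $n\ge2$ nodes. Each line $e$ has an arbitrary orientation, a capacity $c_e>0$ and a conductance $y_e>0$. All input data are rational, and $\log$ is to base two.

An *injection* is a vector $b\in\mathbb R^V$ whose entries sum to zero. Its *size* is $|b|=\frac12\|b\|_1$. A flow *meets* $b$ if its net outflow at every node $v$ is $b(v)$. A *potential flow* has the form $f_{uv}=y_{uv}(\phi_u-\phi_v)$. Exactly one potential flow meets $b$, and we denote it by $\Phi b$.

There are $k$ contracts. Contract $i$ has an injection $b_i$ and a value $w_i\ge0$. It is *bilateral* if $b_i=d_i(\mathbf 1_{s_i}-\mathbf 1_{t_i})$. General injections describe *multilateral* contracts, as in [17]. Let $d=\max_i|b_i|>0$.

**Definition 1** *Let $z\in[0,1]^k$ and $b=\sum_i z_ib_i$. In the* Kirchhoff model, *$z$ is feasible if $|(\Phi b)_e|\le c_e$ for every $e$. In the* transport model, *$z$ is feasible if some flow $f$ meeting $b$ has $|f_e|\le c_e$ for every $e$. The* CONTRACT SELECTION *problem is to find a feasible $z\in\{0,1\}^k$ that maximizes $w\cdot z$.*

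Suitable values $w_i$ give each of the three objectives above. An algorithm has *ratio* $\alpha\le1$ if it always returns a feasible solution of value at least $\alpha\cdot OPT$.

**Remark:** Here a denied contract injects nothing, as in the operator's problem that motivates [6]. The formal definition in [6] is more permissive: it lets unsatisfied contracts inject and withdraw partial amounts. We do not study that variant.

**Definition 2** *The* headroom *of an instance is the largest $B$ such that, for every pair of nodes, the otherwise empty network can carry a transfer of $Bd$ units between them.*

In both models $B\ge\min_e c_e/d$. In the transport model, $Bd$ is the minimum cut capacity. For the Kirchhoff model, let $\rho_e\in(0,1]$ be the flow on $e$ caused by a unit transfer from its tail to its head. No unit transfer puts more flow on $e$ (Lemma 5.1), so

$$B=\min_e\frac{c_e}{\rho_e d}.\tag{1}$$

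### 2.1 Summary of Results

Throughout, $\Lambda=17\ln n+6$.

**Theorem 2.1** *For arbitrary contracts and values,* CONTRACT SELECTION *has a deterministic polynomial-time algorithm with ratio*

*(a) $1-\Lambda/B$ in the Kirchhoff model, if $B>\Lambda$;*

*(b) $1-3\Lambda/B$ in the transport model, if $B>3\Lambda$.*

**Theorem 2.2** *For every fixed $\epsilon\in(0,1)$ there is a $c>0$ with the following property. Let $B(n)$ be a polynomial-time computable integer function with $2\le B(n)\le n^{1-\epsilon}$ for large $n$. Unless $P=NP$, no polynomial-time algorithm for instances of headroom $B=B(n)$ has ratio*

$$\alpha(n)=\begin{cases}n^{\epsilon-1}&\text{if }B\le c\log n,\\[2pt] 1-\dfrac{c\log n}{20B}&\text{if }B>c\log n.\end{cases}$$

*This holds with unit values and equal capacities, both (a) in the Kirchhoff model with bilateral contracts of unit size, and (b) in the transport model with multilateral contracts on a path.*

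Thus, under Kirchhoff's laws, a constant-factor change in headroom takes all three objectives from $n^{1-\epsilon}$-hardness to a ratio of $0.99$.

Theorem 2.1 follows from a rounding theorem (Theorem 6.1), which also covers menus of exclusive offers over several periods. The rounding yields supporting prices with a margin of optimal order (Theorem 6.2). It also remains accurate after line outages (Theorem 8.1).

**Related work.** The approximation algorithms of [6] address single-source and Poolco problems, in which dropping a customer never destroys feasibility. For problems with cancellation, the general error bounds known to me are polynomial in $n$. Treating $\Phi$ as an arbitrary bounded matrix and applying Spencer's theorem [15] gives a bound of order at least $d\sqrt n$. The Shapley–Folkman estimates of Starr [16] grow with the square root of the number of goods. They underlie the mechanism of Milgrom and Watt, which was adapted to electricity markets in [1].

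The closest work in method is that of Jiang and Reis [7]. Improving on Matoušek [11], they show that an $r\times k$ matrix whose minors all lie in $[-1,1]$ has discrepancy $O(\sqrt{\log r\log k})$. They also treat unions of such systems. Lemma 5.2 and Section 7 adapt their argument to preserve value and menu constraints, using a deterministic potential-function walk in the style of [9]. The link to power networks is Lemma 5.1, which comes from the classical spanning-tree expansion behind [3, 4].

Our lower bounds use the Haar system, whose logarithmic discrepancy is known [8, 10]. Hardness of discrepancy for general set systems is due to [5]. The additional steps here are to realize the Haar system by bilateral contracts and to use it as an integrality test that tolerates logarithmic error.

## 3 Illustrative Examples: Counterflow and Loop Flow

**Example 1.** Some headroom assumption is necessary. Take positive integers $a_1,\dots,a_j$ with sum $2S$, where $S$ is an integer, and a single line of capacity $1/2$. Offer contracts of sizes $a_1,\dots,a_j$ in one direction and one contract of size $S$ in the other. A nonempty feasible set exists exactly when some of the $a_i$ sum to $S$. So without a headroom assumption no positive ratio is achievable in either model, unless $P=NP$.

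**Example 2.** Consider unit bilateral contracts and integer capacities. In the transport model, add an arc from $t_i$ to $s_i$ with capacity $1$ and profit $w_i$ for each contract. An optimal integral circulation then solves the problem exactly. By Theorem 2.2, the same class of instances is highly intractable under Kirchhoff's laws. The reason is that a source attached to the grid by several lines of small conductance divides its output among them in nearly fixed proportions. A bilateral contract can therefore imitate a multilateral one.

## 4 Hardness Results

### 4.1 Two Gadgets

The *variation* of $a\in\mathbb R^r$ is $\sum_{j=0}^r|a_{j+1}-a_j|$, where $a_0=a_{r+1}=0$. On a path $v_0,\dots,v_r$, the flow that sends $a_j$ from $v_{j-1}$ to $v_j$ meets an injection whose size is half the variation of $a$.

**Lemma 4.1** *Let $A$ be a rational $r\times k$ matrix whose columns have variation at most $2$. In polynomial time we can construct a network with $r+1+2k$ nodes, a path of $r$ lines in it, and $k$ unit bilateral contracts, with the following property. For every $z\in[-1,1]^k$, the Kirchhoff flow of $\sum_i z_ib_i$ on the $j$th path line is within $1$ of $(Az)_j$. On every other line it has absolute value at most $2$.*

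**Proof.** Give each path line conductance $\Gamma=4k^4(r+1)^3$. Viewed as a flow on the path, column $i$ meets an injection of size at most $1$. Write that injection as $\mu_i-\nu_i$, where $\mu_i$ and $\nu_i$ are probability vectors, adding equal mass to both at $v_0$ if needed.

Create terminals $s_i,t_i$ for contract $i$. For each path node $v$, add a line $(s_i,v)$ of conductance $\mu_i(v)$ and a line $(v,t_i)$ of conductance $\nu_i(v)$, omitting lines of conductance zero. Call these lines *feeders*.

Let $f$ be the Kirchhoff flow. Let $g$ equal $Az$ on the path, and $z_i\mu_i(v)$ or $z_i\nu_i(v)$ on the respective feeders. Then $g-f$ is a circulation. Let $g'$ agree with $g$ on the feeders and vanish on the path. It is a potential flow, with potential $z_i$ at $s_i$, $-z_i$ at $t_i$, and $0$ on the path.

Circulations are orthogonal to potential flows under the inner product $\sum_e f_ef'_e/y_e$. The entries of $A$ lie in $[-1,1]$, so in the corresponding norm

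$$\|g-f\|^2\le\|g-g'\|^2\le rk^2/\Gamma .$$

There are at most $2k(r+1)$ feeders, each of conductance at most $1$. Hence $|g_e-f_e|$, summed over all feeders, is at most $2k^2(r+1)\sqrt{r/\Gamma}\le1$. This proves the claim for feeders.

The circulation $g-f$ has zero net flow out of $\{v_0,\dots,v_{j-1}\}$. This cut consists of the $j$th path line and some feeders, so the error on that path line is also at most $1$. □

Next, list the strings $\omega\in\{0,1\}^h$ in lexicographic order. For each binary string $u$ of length less than $h$, define the Haar vector

$$\psi_u(\omega)=\begin{cases}\ \ 1/2&\text{if $\omega$ begins with }u0,\\-1/2&\text{if $\omega$ begins with }u1,\\\ \ 0&\text{otherwise.}\end{cases}$$

Each $\psi_u$ has variation $2$.

**Lemma 4.2** *Let $g=\sum_u a_u\psi_u$. Then (i) $\max_\omega g(\omega)\ge\frac h2\min_u|a_u|$, and (ii) $|a_u|\le2\|g\|_\infty$ for every $u$.*

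**Proof.** For (i), build $\omega$ one bit at a time. After the prefix $u$, append $0$ if $a_u\ge0$ and $1$ otherwise. Each of the $h$ proper prefixes contributes $|a_u|/2$. For (ii), note that $a_u$ is the average of $g$ over strings beginning with $u0$, minus its average over strings beginning with $u1$. □

**Corollary 4.3** *For every $h\ge1$ there is a planar network with fewer than $3\cdot2^h$ nodes, with unit bilateral contracts, such that every $0/1$ rounding of $x=(\frac12,\dots,\frac12)$ changes some Kirchhoff line flow by at least $h/4-1$.*

**Proof.** Apply Lemma 4.1 to the columns $\psi_u$, and Lemma 4.2(i) to the coefficients $z_u-\frac12$. The source of contract $u$ is joined to the two ends of a dyadic subpath, and its sink to the midpoint. These subpaths are nested or edge-disjoint, so the network is planar. □

### 4.2 Inapproximability at and above the Threshold

Lemma 4.2(i) provides an integrality test. If the $\zeta_u$ are integers and $\sum_u(\zeta_u-\sigma)\psi_u$ is at most $h/50$ everywhere, then $\sigma$ is within $1/25$ of an integer. We apply this test to the accepted fractions of large bundles of contracts.

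**Proof of Theorem 2.2.** We reduce from POSITIVE ONE-IN-THREE SAT, which is *NP*-complete [14]. Each clause is a set of three variables, exactly one of which must be true.

Let $D=\lceil4/\epsilon\rceil$ and $c=1/(100D)$. Choose the least $h\ge\max\{200,D\}$ such that $H=2^h$ is at least the number of variables and the number of clauses, and such that $2\le B(n)\le n^{1-\epsilon}$ for $n=H^D$. Then $c\log n=h/100$, and $B=B(n)\le n/H^4$. If $B\le h/100$, define the integer $K$ by $2^K=n/(32H)$. Otherwise put $K=0$.

*The matrix.* The contracts come in bundles, and contracts in a bundle have identical columns.

- A *master* bundle has $n/4$ contracts. Let $\tau$ be the fraction accepted.
- Each variable $j$ has a bundle of $H^2$ contracts. Let $\theta_j$ be the fraction accepted.
- The *tested quantities* are the $\theta_j$ and $\tau,2\tau,\dots,2^K\tau$. For each tested quantity $\sigma$ and each string $u$ of length less than $h$, there is a *test* bundle. It has one contract if $\sigma=\theta_j$, and $2^l$ contracts if $\sigma=2^l\tau$. Let $\zeta_{\sigma,u}$ be the number accepted.

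These quantities are linear in the acceptance vector $z$, so we can define $A$ by listing the entries of $Az$. Each tested quantity $\sigma$ has $H$ consecutive rows

$$(B-1)\tau+\sum_u(\zeta_{\sigma,u}-\sigma)\psi_u(\omega),\qquad \omega\in\{0,1\}^h.\tag{2}$$

Each clause $\{i,j,l\}$ has two rows

$$(B-1)\tau\pm h(\theta_i+\theta_j+\theta_l-\tau).\tag{3}$$

A test column has variation $2$. A variable column has variation at most $(2H+4hH)/H^2\le2$. Since $2^{K+2}H\le n/8$, a master column has variation at most

$$\frac{2B+2^{K+2}H+4hH}{n/4}\le2.$$

There are $k\le n/4+n/16+H^3+H^2$ columns and $r\le(H+K+3)H$ rows. As $D\ge5$, we have $r+1+2k<n$.

*The network.* For (a), apply Lemma 4.1 and add pendant nodes until there are $n$ nodes. For (b), use the columns directly as multilateral contracts on a path, extended to $n$ nodes. Give every line capacity $B$ and every contract value $1$. In both cases $d=1$ and the network has a bridge, so the headroom is exactly $B$. Moreover, $z$ is feasible if $\|Az\|_\infty\le B-1$, and every feasible $z$ has $\|Az\|_\infty\le B+1$.

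*Satisfiable formulas.* Set $\tau=1$, let the $\theta_j$ be a satisfying assignment, and set $\zeta_{\sigma,u}=\sigma$. Every row equals $B-1$, so $OPT\ge n/4$.

*Unsatisfiable formulas.* Fix a feasible integral $z$. A *reduced row* is an expression (2) or (3) without the term $(B-1)\tau$. We claim:

($*$) If every reduced row is at most $h/50$, then every tested quantity is within $1/25$ of an integer, and $\tau\le1/25$.

The first assertion is the integrality test. If the second fails, then $\tau\ge24/25$. Round each $\theta_j$ to the nearest integer. By (3), the rounded sum in each clause differs from $1$ by at most $3/25+1/50+1/25<1$. This gives a satisfying assignment, a contradiction.

*Case 1: $B\le h/100$.* Every reduced row has absolute value at most $2B\le h/50$, so ($*$) applies. If $l<K$ and $2^l\tau\le1/25$, then $2^{l+1}\tau$ is at most $2/25$ and is within $1/25$ of an integer. Hence it is at most $1/25$. By induction $2^K\tau\le1/25$, so at most $H$ master contracts are accepted.

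By Lemma 4.2(ii), each test bundle belonging to a multiple of $\tau$ has at most $1+4B\le h$ accepted contracts. Since $K+1\le Dh\le h^2$, the total number accepted is at most

$$H+H^3+H^2+(K+1)Hh\le2H^3<n^{\epsilon-1}\cdot\frac n4 .$$

*Case 2: $B>h/100$.* Put $\gamma=h/(1000B)<1/10$. If $\tau\ge1-\gamma$, then every reduced row is at most

$$B+1-(B-1)(1-\gamma)\le2+h/1000\le h/50,$$

which contradicts ($*$). So $\tau<1-\gamma$. Since $K=0$, there are at most $2H^3$ contracts outside the master bundle. Also $\gamma n/8\ge hH^4/8000>2H^3$. Therefore

$$OPT<\Bigl(1-\frac\gamma2\Bigr)\frac n4=\Bigl(1-\frac{c\log n}{20B}\Bigr)\frac n4.\tag{4}$$

In either case, an algorithm with ratio $\alpha(n)$ would decide satisfiability. □

**Remark 4.4** For every formula, the fractional choice $\tau=1$, $\theta_j=1/3$, $\zeta_{\sigma,u}=\sigma$ is feasible and has value at least $n/4$. Taking a fixed unsatisfiable formula and letting $h$ grow, we obtain the same bounds as integrality gaps, with no complexity assumption.

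## 5 Useful determinant tools

**Lemma 5.1** *For distinct lines $e_1,\dots,e_j$ and arbitrary injections $b_1,\dots,b_j$,*

$$\Bigl|\det\bigl[(\Phi b_l)_{e_i}\bigr]_{i,l}\Bigr|\le\prod_i\rho_{e_i}\prod_l|b_l|.$$

*Also, $\rho_e$ is the probability that $e$ lies in a random spanning tree $S$, chosen with probability proportional to $y_S=\prod_{g\in S}y_g$.*

**Proof.** An injection $b$ is a nonnegative combination of unit transfers with total weight $|b|$. By multilinearity, we may assume that each $b_l$ is a unit transfer.

Delete the coordinate of one fixed node from all injections and from the node–line incidence matrix. Call the resulting incidence matrix $N$. With $Y=\operatorname{diag}(y)$ and $L=NYN^{\top}$, we have $\Phi=YN^{\top}L^{-1}$.

Let $R=\{e_1,\dots,e_j\}$, let $\Phi_R$ consist of the corresponding rows of $\Phi$, and let $P$ have columns $b_1,\dots,b_j$. Form $N(t)$ from $N$ by adding $tb_l$ to column $e_l$, for each $l$. Then $N(t)YN^{\top}=(I+tP\Phi_R)L$. The Cauchy–Binet formula gives

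$$\det(I+t\Phi_RP)\,\det L=\sum_S y_S\det N(t)_S\,\det N_S,$$

where $S$ ranges over spanning trees and $\det N_S=\pm1$.

Compare coefficients of $t^j$. The coefficient in $\det N(t)_S$ is zero unless $R\subseteq S$. In that case it is the determinant of $N_S$ with each column $e_l$ replaced by $b_l$. This is again a submatrix of the incidence matrix of a digraph, so its determinant is $0$ or $\pm1$. Hence

$$|\det(\Phi_RP)|\le\frac{\sum_{S\supseteq R}y_S}{\det L}=\det(\Phi_RN_R).$$

The equality is the same coefficient comparison with $P=N_R$.

The matrix $\Phi_RN_R$ is similar to the positive semidefinite matrix $Y_R^{1/2}N_R^{\top}L^{-1}N_RY_R^{1/2}$, whose diagonal entries are the $\rho_{e_i}$. Hadamard's inequality gives the bound. Taking $j=1$ and using $\det L=\sum_Sy_S$ gives the last assertion. □

The next lemma is a variant of [7, Lemma 2.3].

**Lemma 5.2** *Let $A$ have $a$ columns, and let its rows be divided into $T$ groups. Suppose every minor whose rows lie in one group has absolute value at most $1$. For any probability vector $p$ on the rows, fewer than $a/4$ eigenvalues of $Q=A^{\top}\operatorname{diag}(p)A$ exceed $\mu=136T/a$.*

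**Proof.** Write $Q=\sum_tQ_t$ according to the groups, and let $\pi_t$ be the total probability of group $t$. Expand in principal minors and apply Cauchy–Binet. With $R$ ranging over row sets in group $t$ and $S$ over column sets,

$$\det(I+Q_t/\mu)=\sum_{j\ge0}\mu^{-j}\sum_{|R|=|S|=j}\det(A_{R,S})^2\prod_{e\in R}p_e\le\sum_{j\ge0}\frac{(\pi_ta/\mu)^j}{(j!)^2}\le e^{2\sqrt{\pi_ta/\mu}}.$$

For positive semidefinite $X$ and $X'$, Fischer's inequality gives $\det(I+X+X')\le\det(I+X)\det(I+X')$. Since $\sum_t\sqrt{\pi_t}\le\sqrt T$,

$$\ln\det(I+Q/\mu)\le2\sqrt{Ta/\mu}=\frac{2a}{\sqrt{136}}<\frac a4\ln2.$$

Each eigenvalue above $\mu$ contributes more than $\ln2$ to the left side, and the others contribute nonnegative amounts. □

## 6 A market-clearing mechanism with logarithmic margin

We state the rounding theorem for a richer market. There are $T$ periods, each with its own $n$-node network, flow map $\Phi^t$ and numbers $\rho_e^t$. A finite list of *options* is partitioned into *menus*. Option $i$ has a value $w_i$ of either sign, and an injection $b_i^t$ of size at most $d$ in each period $t$. A *schedule* is a nonnegative vector that sums to $1$ on each menu. An ordinary contract is a menu with two options, acceptance and denial.

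**Theorem 6.1** *Given a rational schedule $x$, we can find in deterministic polynomial time a $0/1$ schedule $z$, supported within the support of $x$, such that $w\cdot z\ge w\cdot x$ and*

$$\Bigl|\Bigl(\Phi^t\sum_i(z_i-x_i)b_i^t\Bigr)_e\Bigr|\le\bigl(17\sqrt T\ln(nT)+6\bigr)\rho_e^t\,d$$

*for every period $t$ and line $e$.*

The proof is in Section 7. For $T=1$ the bound is $\Lambda\rho_ed$, which is optimal up to a constant factor by Corollary 4.3.

Now consider ordinary contracts in one period of the Kirchhoff model, with $B\ge\Lambda$. The mechanism has three steps.

(M1) Reduce each capacity to $c'_e=c_e-\Lambda\rho_ed$. By (1), $c'_e\ge0$.

(M2) Find an optimal fractional solution $x$ for these capacities by linear programming. Let $\lambda_e$ be the dual multiplier of the upper limit on line $e$, minus that of its lower limit.

(M3) Round $x$ to $z$ by Theorem 6.1. Quote contract $i$ the transmission charge $\chi_i=\lambda\cdot\Phi b_i$.

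For a bilateral contract, this charge is its size times a difference of two nodal prices.

### 6.1 What the Prices Guarantee

Let $z\in\{0,1\}^k$ be feasible, with flow $f$. Call $(z,\lambda)$ a *$\Delta$-equilibrium* if:

(E1) every accepted contract has $w_i\ge\chi_i$, and every denied contract has $w_i\le\chi_i$;

(E2) $\lambda_ef_e\ge|\lambda_e|(c_e-\Delta\rho_ed)$ for every line $e$.

Condition (E1) says that no contract needs a side payment to agree with the decision. Condition (E2) says that a line is priced only if it is within $\Delta\rho_ed$ of its limit in the priced direction.

**Theorem 6.2** *In the Kirchhoff model with $B\ge\Lambda$, the mechanism finds a $2\Lambda$-equilibrium in polynomial time. For infinitely many $n$, there are instances with $B\ge\Lambda$ and unit bilateral contracts in which every $\Delta$-equilibrium has $\Delta=\Omega(\log n)$.*

**Proof.** By complementary slackness, $x_i>0$ implies $w_i\ge\chi_i$, and $x_i<1$ implies $w_i\le\chi_i$. The flow $f^x$ of $x$ also satisfies $\lambda_ef^x_e=|\lambda_e|c'_e$. Rounding keeps the integral coordinates of $x$ and changes each line flow by at most $\Lambda\rho_ed$. This gives feasibility, (E1) and (E2).

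Conversely, take a $\Delta$-equilibrium with $0\le\Delta\le B$, and any feasible fractional $x$. By (E1), (E2) and (1),

$$w\cdot z=\sum_i(w_i-\chi_i)^++\lambda\cdot f\ge\Bigl(1-\frac\Delta B\Bigr)\Bigl(\sum_i(w_i-\chi_i)^++\sum_e|\lambda_e|c_e\Bigr)\ge\Bigl(1-\frac\Delta B\Bigr)w\cdot x.$$

Apply this to the instances of Remark 4.4 with $\epsilon=1/2$ and $B=\sqrt n$. Inequality (4) gives $\Delta\ge(c/20)\log n$. □

## 7 Rounding and approximation algorithms

### 7.1 The rounding procedure

Form the matrix $A$ with entries

$$A_{(t,e),i}=\frac{(\Phi^tb_i^t)_e}{\rho_e^td}.$$

By Lemma 5.1, each of its column submatrices satisfies the hypothesis of Lemma 5.2, with one group per period. In particular, all entries lie in $[-1,1]$. We must bound $\|A(z-x)\|_\infty$.

The algorithm maintains a schedule $\xi$, initially $x$. Let $a$ be its current number of fractional coordinates. Let $W$ be the space of vectors that are supported on those coordinates and sum to zero on each menu. A menu with a fractional coordinate has at least two of them, so $\dim W\ge a/2$. All moves lie in $W$, so integral coordinates never change.

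**Phase 1.** While $a>2nT$, we have $\dim W>T(n-1)+1$. Thus some nonzero vector in $W$ changes neither the value nor the total injection in any period. Move along it until another coordinate becomes integral. At the end of this phase, $a\le2nT$ and $A(\xi-x)=0$.

**Phase 2.** Let $\beta=1/(4\sqrt T)$ and $u=A(\xi-x)$. Define

$$\Psi=\sum_j\bigl(e^{\beta u_j}+e^{-\beta u_j}\bigr),\qquad p_j=\frac{e^{\beta u_j}+e^{-\beta u_j}}{\Psi}.$$

While $a\ge8$, choose a unit vector $v\in W$, orthogonal to both $w$ and $\xi$, such that

$$\sum_jp_j(Av)_j^2\le\frac{136T}{a},\qquad\sum_j\bigl(e^{\beta u_j}-e^{-\beta u_j}\bigr)(Av)_j\le0.\tag{5}$$

Replace $\xi$ by $\xi+\delta v$, where $\delta\le1/n$ is as large as possible subject to all coordinates remaining in $[0,1]$.

Such a vector $v$ exists. The linear conditions leave a subspace of $\mathbb R^a$ of dimension at least $a/2-2\ge a/4$. By Lemma 5.2, applied to the fractional columns, the eigenvectors with eigenvalue at most $136T/a$ span a subspace of dimension greater than $3a/4$. The two subspaces share a unit vector. Choosing its sign gives the second inequality in (5).

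**Phase 3.** At most three menus remain fractional. In each of them, choose the most valuable option in the current support.

### 7.2 Analysis of the Procedure

**Proof of Theorem 6.1.** Phases 1 and 2 preserve the value, and Phase 3 does not decrease it. The support never grows.

Consider a step of Phase 2. We have $\beta\delta\|Av\|_\infty\le\beta\delta\sqrt{2nT}\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, (5) shows that the step multiplies $\Psi$ by at most

$$1+\frac{136T\beta^2\delta^2}{a}\le\exp\Bigl(\frac{8.5\,\delta^2}{a}\Bigr).\tag{6}$$

To sum the exponents, let $U=\sum_i\xi_i(1-\xi_i)$, so that $U\le a/4\le nT/2$. The vector $v$ is orthogonal to $\xi$ and to the all-ones vector. Hence the step decreases $U$ by exactly $\delta^2$.

At the start of each step $a\ge\max\{8,4U\}$. If any step occurs, then $nT\ge4$, and

$$\sum_{\text{steps}}\frac{\delta^2}{a}\le\int_0^{nT/2}\frac{ds}{\max\{8,4s\}}=\frac14+\frac14\ln\frac{nT}4\le\frac14\ln(nT).\tag{7}$$

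The matrix $A$ has at most $Tn^2/2$ rows, so initially $\ln\Psi\le2\ln(nT)$. By (6) and (7), at the end of Phase 2,

$$\|u\|_\infty\le\frac{\ln\Psi}{\beta}\le4\sqrt T\Bigl(2+\frac{8.5}4\Bigr)\ln(nT)=16.5\sqrt T\ln(nT).$$

Phase 3 moves $\xi$ by at most $6$ in $\ell_1$ norm, so it adds at most $6$ to this bound.

Phase 2 has at most $n^3T/2$ steps of length $1/n$, since each decreases $U$ by $1/n^2$. Every shorter step makes a coordinate integral, as does every step of Phase 1. Thus there are polynomially many steps.

It suffices to carry out Phase 2 to polynomially many bits, keeping menu sums and integral coordinates exact. The gap between $16.5$ and $17$ absorbs the resulting error in the flows. The quantity $w\cdot z-w\cdot x$ is a rational number whose denominator has polynomial bit length. So a sufficiently small numerical error cannot make it negative. □

**Proof of Theorem 2.1(a).** Let $x^*$ be an optimal fractional solution, and apply Theorem 6.1 to $x=(1-\Lambda/B)x^*$. The resulting value is at least $(1-\Lambda/B)OPT$. By (1), the flow on line $e$ has absolute value at most

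$$(1-\Lambda/B)c_e+\Lambda\rho_ed\le c_e.\qquad\square$$

Rounding $x^*$ itself gives value at least $OPT$, with capacities exceeded by a factor of at most $1+\Lambda/B$. In particular, taking $w_i=|b_i|$, this overload suffices to deny no more power than an optimal solution denies.

## 8 Extensions and Applications

### 8.1 The transport model

The transport model has no prescribed conductances. We choose them so that the rounding error can be routed electrically. We use two known results.

- If every cut has capacity at least $\kappa$, then the vector $2c/\kappa$ dominates a point of the spanning tree polytope. This is the fractional form of the Nash-Williams–Tutte tree packing theorem [12, 13]. Such a point can be found by linear programming.
- Given a point $q$ of the spanning tree polytope with positive coordinates, and $\eta>0$, one can compute conductances for which the random tree of Lemma 5.1 contains each line $e$ with probability at most $(1+\eta)q_e$. The algorithm is deterministic and takes time polynomial in $n$, $\log(1/\min_eq_e)$ and $1/\eta$ [2].

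**Proof of Theorem 2.1(b).** Take $\kappa=Bd$, restrict the network to the support of the resulting point $q$, and take $\eta=1/2$. By Lemma 5.1, this gives conductances on a connected spanning subgraph with

$$\rho_e\le\frac{3c_e}{Bd}.$$

Let $x^*$ be an optimal fractional solution, with feasible flow $f^*$. Round $x=(1-3\Lambda/B)x^*$ to $z$ by Theorem 6.1, using these conductances. The flow

$$(1-3\Lambda/B)f^*+\Phi\sum_i(z_i-x_i)b_i$$

meets $\sum_iz_ib_i$, where the second term is zero outside the subgraph. That term has absolute value at most $3\Lambda c_e/B$ on line $e$. Hence $z$ is feasible, and its value is at least $(1-3\Lambda/B)OPT$. □

### 8.2 Security against line outages

Operators also require a schedule to remain feasible when lines fail. One rounding, computed for the intact network, handles all outages at once.

**Theorem 8.1** *Let $z$ be obtained from $x$ by Theorem 6.1 with $T=1$. Let $F$ be any set of lines such that $G-F$ is connected, and let $\Phi'$ and $\rho'$ refer to $G-F$. With $b=\sum_i(z_i-x_i)b_i$, every surviving line satisfies*

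$$|(\Phi'b)_e|\le(|F|+1)\Lambda\rho'_ed.$$

**Proof.** Let $f=\Phi b$, and let $N_g$ be the unit transfer from the tail of line $g$ to its head. The restriction of $f$ to $G-F$ is a potential flow meeting $b-\sum_{g\in F}f_gN_g$. Therefore

$$(\Phi'b)_e=f_e+\sum_{g\in F}f_g(\Phi'N_g)_e.$$

We have $|f_g|\le\Lambda d$, and $|(\Phi'N_g)_e|\le\rho'_e$ by Lemma 5.1. Also $|f_e|\le\Lambda\rho_ed$. Finally, $\rho_e$ is $y_e$ times the effective resistance between the ends of $e$, so Rayleigh monotonicity gives $\rho_e\le\rho'_e$. □

Suppose we are given a list of outages, each of at most $j$ lines and each leaving the network connected. Suppose also that the intact network and every surviving network have headroom at least $B>(j+1)\Lambda$. Adding the outage constraints to the linear program in the proof of Theorem 2.1(a) then gives ratio $1-(j+1)\Lambda/B$.

## 9 Discussion and Concluding Remarks

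Under Kirchhoff's laws, the choice among accepted power, number of contracts and total price does not affect the order of the worst-case approximation loss. That loss is governed by the size of a contract relative to the network. An operator who caps contract size at $\eta/\Lambda$ times the smallest point-to-point transfer capability loses at most an $\eta$ fraction of the fractional optimum. The guarantee holds however many contracts are offered and however much they rely on counterflow. The constants have not been optimized, and the model omits losses and AC effects.

One case remains open. For bilateral contracts of unequal sizes in the transport model, we have an approximation when $B>3\Lambda$, and no approximation at all when $B$ is unrestricted. We do not know whether constant headroom gives a constant ratio. On a path, a closely related question is whether intervals with weights in $[0,1]$ can always be signed so that the signed weight over every point is bounded. Our lower bound does not apply there, because it needs a contract's flow to split in prescribed proportions.

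## References

[1] M. Ş. Ahunbay, M. Bichler, T. Dobos and J. Knörr. Solving large-scale electricity market pricing problems in polynomial time. arXiv:2312.07071, 2023.

[2] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. *Operations Research*, 65(4), 2017.

[3] R. Burton and R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Annals of Probability*, 21(3), 1993.

[4] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods*, 3(3), 1982.

[5] M. Charikar, A. Newman and A. Nikolov. Tight hardness results for minimizing discrepancy. In *Proc. SODA*, 2011.

[6] D. Cook, V. Faber, M. Marathe, A. Srinivasan and Y. J. Sussmann. Computational aspects of market-clearing mechanisms in deregulated power industry. Preliminary version in *Proc. ICALP*, LNCS 1443, pp. 604–615, 1998.

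[7] H. Jiang and V. Reis. A tighter relation between hereditary discrepancy and determinant lower bound. In *Proc. SOSA*, 2022. arXiv:2108.07945.

[8] D. Kunisky. The discrepancy of unsatisfiable matrices and a lower bound for the Komlós conjecture constant. *SIAM Journal on Discrete Mathematics*, 37(2), 2023.

[9] A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *Proc. IPCO*, 2017.

[10] L. Li and A. Nikolov. On the gap between hereditary discrepancy and the determinant lower bound. *SIAM Journal on Discrete Mathematics*, 38(2), 2024.

[11] J. Matoušek. The determinant bound for discrepancy is almost tight. *Proceedings of the AMS*, 141(2):451–460, 2013.

[12] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36, 1961.

[13] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36, 1961.

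[14] T. J. Schaefer. The complexity of satisfiability problems. In *Proc. STOC*, 1978.

[15] J. Spencer. Six standard deviations suffice. *Transactions of the AMS*, 289(2), 1985.

[16] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

[17] F. F. Wu and P. Varaiya. Coordinated multilateral trades for electric power networks: theory and implementation. *International Journal of Electrical Power and Energy Systems*, 21(2), 1999.
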